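# A short proof of the characterizations of the solution set for upper semicontinuous quasiconvex programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Suzuki and Kuroiwa described the minimizers of an upper semicontinuous quasiconvex function over a convex subset of $\mathbb{R}^n$ by means of one known minimizer and the Martínez-Legaz subdifferential. Their proof passes through an optimality condition, which in turn rests on the separation theorem.

In this paper, we prove their characterizations directly, under the same assumptions. We write down the normal vector of the required subgradient as the first moment of the part of a cone inside the unit ball, and we verify it by one reflection. The proof uses no separation theorem, projection, compactness argument or conjugate function, and it has no case distinction. The same vector gives the optimality condition, with an explicit subgradient common to all solutions.

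**Keywords** quasiconvex programming · solution set · Martínez-Legaz subdifferential · centroid

**Mathematics Subject Classification (2020)** 90C26 · 90C46 · 52A20

## 1 Introduction

We consider the problem

$$(P)\quad\begin{cases}\text{minimize } f(x),\\ \text{subject to } x\in F,\end{cases}$$

where $f:\mathbb{R}^n\to\overline{\mathbb{R}}=[-\infty,\infty]$ is upper semicontinuous (usc) and quasiconvex, and $F\subset\mathbb{R}^n$ is nonempty and convex. The aim is to describe the solution set $S$ once one solution $\bar x$ is known. For convex objective functions, such descriptions go back to Mangasarian [6], see also [3]. Quasiconvex programs are treated in [11]. In [15], Suzuki and Kuroiwa use the Greenberg-Pierskalla subdifferential [4] for usc essentially quasiconvex functions, whose local minimizers are all global. In [16], they remove essential quasiconvexity by turning to the subdifferential $\partial^M f$ of Martínez-Legaz [7], which arises from Moreau's generalized conjugation [9]. Their main theorem [16, Theorem 3.2] says that for $\bar x\in S$ and $x\in F$,

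$$x\in S\iff \partial^M f(\bar x)\cap\partial^M f(x)\neq\emptyset\iff \exists (v,t)\in\partial^M f(x)\text{ such that }\langle v,\bar x\rangle\ge t.$$

Ivanov [5] compares this theorem with characterizations by gradients, and Suzuki [14] studies constraint qualifications for related optimality conditions.

The proof in [16] has three layers. The characterizations are deduced from an optimality condition involving a Fenchel conjugate. That condition is proved in two cases, and the nontrivial case is settled by quoting the separation theorem. The difficulty lies in this last layer: as shown in Section 4, the main theorem gives back the separation theorem in a few lines.

In this paper, we replace these layers by a formula. Let $K$ be the cone of directions from points where $f$ is below the optimal value to feasible points, and let $B$ be the unit ball. One change of variables shows that

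$$\bar v=\int_{K\cap B}w\,dw$$

has a positive inner product with every element of $K$, and the main theorem follows at once. The idea of separating $F$ from a strict level set is taken from [16]. The property of the centroid that we use appears for spherically convex disks in [1], and similar symmetry arguments for integrals over cones occur in [8,10]. Our contribution is to use this property to construct the subgradient, which makes the whole proof short and self-contained.

Section 2 fixes the notation. Section 3 contains the proofs. In Section 4, we compare the argument with earlier ones.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $B$ for the open unit ball of $\mathbb{R}^n$. For $A\subset\mathbb{R}^n$, the function $\chi_A$ equals $1$ on $A$ and $0$ elsewhere. Integrals are taken with respect to Lebesgue measure, coordinate by coordinate for vectors. Besides their linearity and monotonicity, we need two facts: reflections preserve volume, and a nonempty open set has positive volume.

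A function $f:\mathbb{R}^n\to\overline{\mathbb{R}}$ is quasiconvex if $f((1-\theta)x+\theta y)\le\max\{f(x),f(y)\}$ whenever $x,y\in\mathbb{R}^n$ and $0<\theta<1$. For every $\alpha\in\overline{\mathbb{R}}$, the strict level set

$$L(f,<,\alpha)=\{y\in\mathbb{R}^n\mid f(y)<\alpha\}$$

is convex if $f$ is quasiconvex, and open if $f$ is usc. Both facts are immediate from the definitions.

For $(v,t)\in\mathbb{R}^n\times\mathbb{R}$, with $v=0$ allowed, put $H(v,t)=\{y\in\mathbb{R}^n\mid\langle v,y\rangle\ge t\}$. The Martínez-Legaz subdifferential [7,16] of $f$ at $x$ is

$$\partial^M f(x)=\{(v,t)\in\mathbb{R}^{n+1}\mid x\in H(v,t),\ \ f(y)\ge f(x)\ \ \forall y\in H(v,t)\}.$$

Thus $(v,t)\in\partial^M f(x)$ means that $x$ minimizes $f$ over $H(v,t)$.

The remaining notation is needed only for the optimality condition. The conjugate of the indicator function of $F$ is $\delta_F^*(v)=\sup_{z\in F}\langle v,z\rangle$, and its epigraph is $\operatorname{epi}\delta_F^*=\{(v,r)\in\mathbb{R}^{n+1}\mid\delta_F^*(v)\le r\}$. Hence

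$$-(v,t)\in\operatorname{epi}\delta_F^*\iff F\subset H(v,t).\tag{1}$$

## 3 Characterizations of the solution set by an explicit subgradient

Throughout this section, $f:\mathbb{R}^n\to\overline{\mathbb{R}}$ is usc and quasiconvex, and $F\subset\mathbb{R}^n$ is nonempty and convex. Put

$$m=\inf_{z\in F}f(z),\qquad L=L(f,<,m),\qquad K=\bigcup_{\lambda>0}\lambda(F-L),\qquad \bar v=\int_{K\cap B}w\,dw.$$

The set $K$ is open, as it is the union of the open sets $\lambda(z-L)$ with $\lambda>0$ and $z\in F$. So $\bar v$ is well defined. We allow $m=\pm\infty$ and $L=\emptyset$.

Everything rests on the following inequality.

**Lemma 3.1** *For all $y\in L$ and $z\in F$, we have $\langle\bar v,y\rangle<\langle\bar v,z\rangle$.*

*Proof* Since $F\cap L=\emptyset$, we have $0\notin K$. The set $K$ is stable under positive multiples. It is also stable under sums, because $F-L$ is convex and $\lambda a+\mu b=(\lambda+\mu)\frac{\lambda a+\mu b}{\lambda+\mu}$ for $\lambda,\mu>0$.

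Let $k=(z-y)/\|z-y\|\in K$. The reflection $Rw=w-2\langle w,k\rangle k$ changes the sign of $\langle w,k\rangle$, and maps the half-ball $B^+=\{w\in B\mid\langle w,k\rangle>0\}$ onto the opposite one. Hence

$$\langle\bar v,k\rangle=\int_B\chi_K(w)\langle w,k\rangle\,dw=\int_{B^+}\bigl(\chi_K(w)-\chi_K(Rw)\bigr)\langle w,k\rangle\,dw.\tag{2}$$

The last integrand is nonnegative: if $w\in B^+$ and $Rw\in K$, then $w=Rw+2\langle w,k\rangle k\in K$.

It is positive near the point $k/2\in B^+$. Indeed, $K$ is open and $-R(k/2)=k/2\in K$, so both $w$ and $-Rw$ lie in $K$ for $w$ near $k/2$. For such $w$ we have $Rw\notin K$, since otherwise $0=Rw+(-Rw)\in K$.

Therefore $\langle\bar v,k\rangle>0$. ∎

We first record the optimality condition of [16, Theorem 3.1], to which we add the explicit condition (iii). The proof of the main theorem will not use it.

**Theorem 3.1** *Let $f$ be usc and quasiconvex, $F\subset\mathbb{R}^n$ convex, and $x\in F$. Then $\bar t=\inf_{z\in F}\langle\bar v,z\rangle$ is finite, and the conditions below are equivalent:*

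(i) $f(x)=\min_{y\in F}f(y)$,

(ii) $0\in\partial^M f(x)+\operatorname{epi}\delta_F^*$,

(iii) $(\bar v,\bar t)\in\partial^M f(x)$.

*Proof* If $L=\emptyset$, then $(\bar v,\bar t)=(0,0)$. If $y\in L$, then $y+\varepsilon\bar v\in L$ for some $\varepsilon>0$, and Lemma 3.1 gives $\bar v\ne0$ and

$$\langle\bar v,y\rangle<\langle\bar v,y+\varepsilon\bar v\rangle\le\bar t\le\langle\bar v,x\rangle.$$

In either case $\bar t$ is finite, and $H(\bar v,\bar t)$ contains $F$ and misses $L$. So (i) implies (iii), and (iii) implies (ii) by (1).

If (ii) holds, then by (1), $x$ minimizes $f$ over some set $H(v,t)$ containing $F$. This gives (i). ∎

We now obtain the main theorem of Suzuki and Kuroiwa [16, Theorem 3.2] from Lemma 3.1 alone.

**Theorem 3.2** *Let $f:\mathbb{R}^n\to\overline{\mathbb{R}}$ be usc and quasiconvex, $F\subset\mathbb{R}^n$ nonempty and convex, and $\bar x$ a solution of $(P)$. Then these three sets coincide:*

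(i) $S=\{x\in F\mid f(x)=\min_{y\in F}f(y)\}$,

(ii) $S_2'=\{x\in F\mid\partial^M f(\bar x)\cap\partial^M f(x)\ne\emptyset\}$,

(iii) $S_6'=\{x\in F\mid\exists(v,t)\in\partial^M f(x)\text{ s.t. }\langle v,\bar x\rangle\ge t\}$.

*Proof* Let $x\in S$ and $t=\min\{\langle\bar v,x\rangle,\langle\bar v,\bar x\rangle\}$. The set $H(\bar v,t)$ contains $x$ and $\bar x$, and it misses $L$ by Lemma 3.1. So $f\ge m=f(x)=f(\bar x)$ on this set, that is, $(\bar v,t)\in\partial^M f(\bar x)\cap\partial^M f(x)$. Hence $S\subset S_2'$.

Every $(v,t)\in\partial^M f(\bar x)$ satisfies $\langle v,\bar x\rangle\ge t$, so $S_2'\subset S_6'$.

If $x\in S_6'$, then $x$ minimizes $f$ over a set containing $\bar x$. Thus $f(x)\le f(\bar x)$, and $x\in S$. ∎

We illustrate the construction with a two-dimensional variant of [16, Example 3.1].

*Example 3.1* Let $F=[1,3]^2$ and $f(x_1,x_2)=g(\max\{x_1,x_2\})$, where

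$$g(s)=\min\{s,1\}+\max\{s-2,0\}.$$

The function $f$ is continuous and quasiconvex. It is not essentially quasiconvex, since $(3/2,3/2)$ is a local minimizer and $f$ is unbounded below. Here $m=1$, $L=(-\infty,1)^2$ and $K=(0,\infty)^2$, so

$$\bar v=\int_0^1\!\!\int_0^{\pi/2}r^2(\cos\varphi,\sin\varphi)\,d\varphi\,dr=\Bigl(\frac13,\frac13\Bigr),\qquad\bar t=\frac23.$$

The minimum of $f$ over $H(\bar v,\bar t)=\{y\mid y_1+y_2\ge2\}$ is $1$. Hence, for $x\in F$, we have $(\bar v,\bar t)\in\partial^M f(x)$ exactly when $x\in[1,2]^2=S$.

## 4 Comparisons

In this section, we locate the difficulty of Theorem 3.2 and then compare the ways of resolving it.

The separation theorem quoted in [16] is essentially a special case of the result it is used to prove.

*Remark 4.1* Let $A,C\subset\mathbb{R}^n$ be disjoint nonempty convex sets with $A$ open. Then $U=A-C$ is open and convex, and $0\notin U$. Apply Theorem 3.2 to the usc quasiconvex function $f=1-\chi_U$, with $F=\{0\}$ and $\bar x=0$. Since $0\in S=S_2'$, there is $(v,t)\in\partial^M f(0)$. Then $t\le0$ and $H(v,t)$ misses $U$, so

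$$\langle v,a\rangle<\langle v,c\rangle\qquad\forall a\in A,\ \forall c\in C.$$

Every proof of Theorem 3.2 therefore either quotes separation or establishes it. If separation is granted, the proof in [16] is already short, and our argument removes only the optimality condition, the conjugate and the case distinction. The main saving appears when the proof of separation is counted as well. The usual routes are the following.

(a) *Extension.* One enlarges an affine set missing an open convex set, one dimension at a time, by a separate argument in the plane [12, Section 11]. Taherinassaj and Chen [17] instead enlarge a convex cone as far as possible, and then identify the result as a half-space.

(b) *Projection and a limit.* One proves that nearest points in closed convex sets exist and satisfy a variational inequality. One then approximates the origin from outside the closure of $F-L$, which requires a fact about interiors and closures of convex sets, and extracts a convergent subsequence of unit normals. See [2] and [13, Section 2].

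(c) *Projection onto a cone.* The subsequence in (b) can be avoided by projecting onto the closure of $K$; see [13, Section 2] for closed cones. One still needs a point outside that closure, the existence of a nearest point, and the variational inequality.

Routes (b) and (c) first give a weak inequality, which must then be made strict by openness.

In Section 3, the single identity (2) takes the place of these steps. The vector is defined by a formula, so nothing has to be extended, minimized or extracted, and no closure is taken. The inequality comes out strict. The case $L=\emptyset$, which is treated separately in [16], needs no attention in the proof of Theorem 3.2, because the formula then gives $\bar v=0$. The price is the use of volume, which ties the argument to $\mathbb{R}^n$. This is also the setting of [16].

Finally, we comment on the antecedents of Lemma 3.1. For $K\ne\emptyset$, the lemma says that the trace of $K$ on the unit sphere lies in the open hemisphere centered at its centroid. For spherically convex disks, this statement is found in Basit, Hoehner, Lángi and Ledford [1, Section 4]. Maurer [8] compares two parts of a convex cone by a symmetry in order to study minimizers of averaged distances on the sphere. Pastore [10] uses a sign change of one coordinate, related to a shift by a vector of the cone, to compare Gaussian integrals. We claim neither the centroid property nor the reflection technique as new, and no result of these papers is used in Section 3. We are not aware of an earlier use of these ideas to prove Theorem 3.1 or Theorem 3.2.

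## 5 Conclusion

We have given a self-contained proof of the characterizations of Suzuki and Kuroiwa for an extended real-valued usc quasiconvex function on $\mathbb{R}^n$, a convex feasible set and a known solution. It consists of one formula, one reflection and three short inclusions. The same formula yields their optimality condition, together with an explicit Martínez-Legaz subgradient that belongs to the subdifferential at a feasible point exactly when that point is optimal.

## References

1. Basit, B., Hoehner, S., Lángi, Z., Ledford, J.: Steiner symmetrization on the sphere. arXiv:2406.10614 (2024)
2. Bertsekas, D. P., Nedić, A., Ozdaglar, A. E.: Convex Analysis and Optimization. Athena Scientific, Belmont (2003)
3. Burke, J. V., Ferris, M. C.: Characterization of solution sets of convex programs. Oper. Res. Lett. 10, 57–60 (1991)
4. Greenberg, H. J., Pierskalla, W. P.: Quasi-conjugate functions and surrogate duality. Cah. Cent. Étud. Rech. Opér. 15, 437–448 (1973)
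5. Ivanov, V. I.: Characterizations of solution sets of Fréchet differentiable problems with quasiconvex objective function. arXiv:1805.03847 (2018)
6. Mangasarian, O. L.: A simple characterization of solution sets of convex programs. Oper. Res. Lett. 7, 21–26 (1988)
7. Martínez-Legaz, J. E.: Quasiconvex duality theory by generalized conjugation methods. Optimization 19, 603–652 (1988)
8. Maurer, A.: An optimization problem on the sphere. arXiv:0805.2362 (2008)
9. Moreau, J. J.: Inf-convolution, sous-additivité, convexité des fonctions numériques. J. Math. Pures Appl. 49, 109–154 (1970)
10. Pastore, A.: A proof of the weak simplex conjecture. arXiv:2306.13478 (2023)
11. Penot, J. P.: Characterization of solution sets of quasiconvex programs. J. Optim. Theory Appl. 117, 627–636 (2003)
12. Rockafellar, R. T.: Convex Analysis. Princeton University Press, Princeton (1970)
13. Semmes, S.: Potpourri, 2. arXiv:math/0409255 (2004)
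14. Suzuki, S.: Optimality conditions and constraint qualifications for quasiconvex programming. J. Optim. Theory Appl. 183, 963–976 (2019)
15. Suzuki, S., Kuroiwa, D.: Characterizations of the solution set for quasiconvex programming in terms of Greenberg-Pierskalla subdifferential. J. Global Optim. 62, 431–441 (2015)
16. Suzuki, S., Kuroiwa, D.: Characterizations of the solution set for non-essentially quasiconvex programming. Optim. Lett. 11, 1699–1712 (2017)
17. Taherinassaj, A., Chen, Y.: A non-convex separation through an alternative proof for the supporting hyperplane theorem. arXiv:2303.05423 (2023)
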